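# Stein BayesSum Can Be Slower than Monte Carlo at Every Lengthscale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein BayesSum is a Bayesian quadrature rule for unnormalised discrete distributions. On a small Potts model it has been observed to converge much faster than Monte Carlo. We show that this advantage can reverse in high dimension, whatever lengthscale is given to the exponential Hamming kernel. Fix a non-integer $\kappa>2$ and any $q$-state Potts model whose interaction graph has minimum degree at least $4q+1$ and sufficiently large girth. Add independent uniform sites until there are $d$ sites in all. For one fixed integrand and $\lfloor d^\kappa\rfloor$ exact samples, the error at the best lengthscale has order $1/d$ with probability tending to one, while Monte Carlo achieves $d^{-\kappa/2}$. We also construct connected, bounded-degree Ising models, at any temperature, in which a centred product of two spins has exponentially large Stein norm for all lengthscales.

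## 1 Introduction

We study the estimation of
$$I=\mathbb E[f]=\sum_{x\in\mathbb Z_q^d}f(x)p(x)\tag{1}$$
when the sum is too large to enumerate and $p$ is known only up to a constant. The standard example is the Potts model on a graph,
$$p(x)\propto\exp\Big(\sum_i h_i(x_i)+\sum_{i\sim j}J_{ij}\mathbf 1\{x_i=x_j\}\Big).\tag{2}$$

Monte Carlo (MC) with $N$ independent samples has error of order $N^{-1/2}$ in every dimension. Kang, Briol, Karvonen and Chen (2025) proposed *BayesSum*, which reweights the samples using a Gaussian process prior, and a variant, *Stein BayesSum*, which applies to (2). They bound the error of BayesSum in terms of a reproducing kernel Hilbert space (RKHS) norm of $f$. For Stein BayesSum on a Potts model with 15 sites, they measure the rate $N^{-1.8}$. They also find that the gain of BayesSum shrinks with dimension, and they ask for convergence rates.

The weights are optimal in the RKHS, so one might expect the rate to fall back to $N^{-1/2}$ at worst. We show that it can be far slower. All our results concern the Stein kernel used by Kang et al., built on the exponential Hamming kernel.

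1. *The error stalls.* Take a Potts model with degrees at least $4q+1$ and large girth, padded with independent uniform sites. Let $N=\lfloor d^\kappa\rfloor$ for a non-integer $\kappa>2$. For one fixed integrand, the error has order $1/(1+d\min\{\lambda,1\})$, simultaneously for all lengthscale parameters $\lambda$. The empirical Bayes posterior standard deviation is nevertheless $O(N^{-1/2})$ (Theorem 1).
2. *Sample splitting cannot beat the MC rate.* In the same setting, the usual unbiased modification has variance at least $c/N$, even for a one-site marginal (Corollary 1).
3. *RKHS error bounds have exponential constants.* On some connected Ising models of degree at most 8, a centred pair statistic has norm $e^{\Omega(d)}$. For high-temperature Ising models of this degree, we also determine how well the Stein discrepancy controls pair correlations in the worst case, up to constants in the exponent (Theorem 2).

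## 2 Background and Related Work

We first describe the closest earlier results and the ideas we borrow, and then define the estimator.

### 2.1 Existing results

**Stein kernel quadrature:** Stein BayesSum is the discrete counterpart of the simplified control functional estimator (Oates et al., 2017), and is related to Stein importance sampling (Liu and Lee, 2017). In fixed dimension, control functionals beat the MC rate by a margin that shrinks as the dimension grows (Oates et al., 2019). Wang et al. (2023) use the diagonal of the Stein kernel to design a sampling distribution. That diagonal also drives our lower bound. Worst-case lower bounds, such as those of Krieg and Vybíral (2023), cannot show that optimal weights lose to equal weights, so we analyse the error for a fixed integrand.

**Failures of Stein discrepancies:** Known failures come from mass escaping to infinity (Gorham and Mackey, 2017) or from separated modes (Wenliang and Kanagawa, 2021). Neither mechanism is needed here, since our couplings may be arbitrarily weak. In that regime the Stein equation itself has well-behaved solutions (Bresler and Nagaraj, 2019).

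**Kernel methods in high dimension:** With polynomially many samples, the high-degree part of an inner-product kernel acts as a ridge penalty (Ghorbani et al., 2021). We use this principle. For a Stein kernel the penalty varies between samples, and we show that this creates a bias.

**Spin-flip identities:** The Stein identities of an Ising model are the spin-flip equations of the lattice bootstrap, whose convergence is studied by Cho and Sun (2023). We need limits on what the low-degree identities imply, and we borrow two methods from proof complexity. Appendix A adapts the closure and reduction method of Alekhnovich and Razborov (2001). Appendix C uses parity constraints on expanders (Grigoriev, 2001), with a gadget in the style of Cai, Fürer and Immerman (1992).

### 2.2 Stein BayesSum

Let $e_i$ be the $i$th unit vector, and put
$$r_i(x)=\frac{p(x+e_i)}{p(x)},\qquad \mathcal S_ig(x)=g(x-e_i)-r_i(x)g(x).$$
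Summing over $x_i$ gives the Stein identity
$$\mathbb E[\mathcal S_ig\mid x_j,\ j\ne i]=0.\tag{3}$$
For $k(x,x')=e^{-\lambda d_H(x,x')}$, where $d_H$ is Hamming distance, the Stein kernel of Yang et al. (2018) is $k_p=\sum_i\mathcal S_i^x\mathcal S_i^{x'}k$. We write $\mathcal H$ for its RKHS. Its diagonal is
$$k_p(x,x)=\sum_i\big(1+r_i(x)^2-2e^{-\lambda}r_i(x)\big).\tag{4}$$

Given nodes $x_1,\dots,x_N$ with Gram matrix $\mathbf K$ and function values $\mathbf f$, Stein BayesSum returns
$$\hat I=\frac{\mathbf 1^\top\mathbf K^{-1}\mathbf f}{\mathbf 1^\top\mathbf K^{-1}\mathbf 1},\qquad \hat\sigma^2=\frac1{\mathbf 1^\top\mathbf K^{-1}\mathbf 1}.$$
Equivalently, $\hat I=w^\top\mathbf f$, where $w$ minimises $w^\top\mathbf Kw$ subject to $\mathbf 1^\top w=1$, and $\hat\sigma^2$ is the minimum. The posterior mean of $f$ is $\hat I+\hat g$, where $\hat g\in\mathcal H$ and
$$\|\hat g\|_{\mathcal H}^2=\min_{s\in\mathbb R}(\mathbf f-s\mathbf 1)^\top\mathbf K^{-1}(\mathbf f-s\mathbf 1)\le N\|f\|_\infty^2\|\mathbf K^{-1}\|.\tag{5}$$
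Empirical Bayes selects the amplitude $\hat A=\|\hat g\|_{\mathcal H}^2/(N-1)$ and reports the variance $\hat A\hat\sigma^2$.

### 2.3 The Stein discrepancy in the Fourier basis

Put $\varepsilon=1-e^{-\lambda}$, $\theta=\varepsilon(q-1)/q$ and $\omega=e^{2\pi\mathrm i/q}$. For $a\in\mathbb Z_q^d$, let $\chi_a(x)=\omega^{a\cdot x}$, and let $|a|$ count the nonzero entries of $a$. Expanding each coordinate gives
$$k(x,x')=\sum_a\pi_d(a)\chi_a(x-x'),\qquad \pi_d(a)=(\varepsilon/q)^{|a|}(1-\theta)^{d-|a|}.$$
Under $\pi_d$, the weight $|a|$ is binomial with parameters $d$ and $\theta$. For a signed measure $\nu$, the Stein discrepancy $D(\nu)$ is given by
$$D(\nu)^2=\iint k_p\,\mathrm d\nu\,\mathrm d\nu=\sum_{i,a}\pi_d(a)\,|\nu(\mathcal S_i\chi_a)|^2.\tag{6}$$
It satisfies $|\nu(g)|\le\|g\|_{\mathcal H}D(\nu)$. A function has *degree* at most $t$ if it is a sum of functions of at most $t$ coordinates, or equivalently a combination of the $\chi_a$ with $|a|\le t$.

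## 3 Lower Bounds

### 3.1 The error of Stein BayesSum

**Assumption 1.** Let $q,t\ge2$ be integers. The *core* $p_0$ is a fixed $q$-state Potts model on a graph $G$ with $n$ vertices. All degrees lie in $[4q+1,\Delta]$, the girth exceeds $4(t+\Delta+1)$, and $J_{ij}\ne0$ on every edge. The fields are arbitrary. The target adds $m=d-n$ independent uniform sites:
$$p(y,z)=p_0(y)q^{-m},\qquad y\in\mathbb Z_q^n,\ z\in\mathbb Z_q^m.$$
The nodes $x_b=(y_b,z_b)$ are i.i.d. from $p$, and $d^{t+\delta}\le N\le d^{t+1-\delta}$ for a fixed $\delta\in(0,\tfrac12)$.

Regular graphs of any degree at least 3 and arbitrarily large girth exist (Erdős and Sachs, 1963), so $\Delta=4q+1$ is possible for every $t$. In Sections 3.1 and 3.2, limits are taken as $d\to\infty$. Constants $c,C>0$ may depend on the core, the integrand, $t$ and $\delta$, but not on $d$, $N$ or $\lambda$. For functions of $y$, $\|\cdot\|$ is the norm of $L^2(p_0)$.

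Among the functions of $y$, define
$$V_t=\operatorname{span}\{1,\ \mathcal S_ig:\ i\in G,\ \deg g\le t\},\qquad F=\sum_{i\in G}r_i^2.$$
The space $V_t$ consists of the functions whose means follow linearly from the Stein identities of degree at most $t$.

**Proposition 1.** *Under Assumption 1, $F\notin V_t$. Moreover, $V_t$ contains no non-constant function of degree at most two.*

The proof is in Appendix A. By (4), the proposition says that low-degree control variates cannot cancel the variation of $k_p(x,x)$. This has the following consequence.

**Theorem 1.** *Under Assumption 1, let $f$ be the component of $F$ orthogonal to $V_t$. With probability tending to one, simultaneously for all $\lambda>0$, the matrix $\mathbf K$ is invertible and*
$$\frac{c}{1+\varepsilon d}\le I-\hat I\le\frac{C}{1+\varepsilon d},\qquad \hat A\hat\sigma^2\le\frac CN.$$

All the randomness is handled by one lemma, proved in Appendix B, which does not involve $\lambda$. An *orbit* is an orbit of $\mathbb Z_q^m$ under coordinate permutations and the map $a\mapsto-a$. For an orbit $O$, put $Q_O=|O|^{-1}\sum_{a\in O}\chi_a$ and $\mathbf Q_O=[Q_O(z_b-z_{b'})]_{b,b'}$. Let $\eta=d^{-\delta/4}$ and $\Omega=\{a\in\mathbb Z_q^m:t<|a|\le m/2\}$.

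**Lemma 1.** *Under Assumption 1, the following hold with probability tending to one.*

- *(E1) For every $y$, the count $N_y=\#\{b:y_b=y\}$ satisfies $|N_y/N-p_0(y)|\le N^{-1/2}\log d$.*
- *(E2) $d_H(z_b,z_{b'})\ge d/3$ whenever $b\ne b'$.*
- *(E3) There are real $v_1,\dots,v_N$ such that, for every $y$, with sums taken over $\{b:y_b=y\}$,*
$$\sum v_b=1,\qquad \sum v_b\chi_a(z_b)=0\quad(1\le|a|\le t),\qquad \sum v_b^2\le\frac{1+\eta}{N_y}.$$
- *(E4) $\|\mathbf Q_O-\mathrm{Id}\|\le\eta$ for every orbit $O\subset\Omega$.*

*Proof of Theorem 1.* We work on the event of Lemma 1, and all estimates are uniform in $\lambda$. Let $F_\lambda(y)=k_{p_0}(y,y)$, so that $0\le F_\lambda\le C$. Since $r_i=1-\mathcal S_i1$, equation (4) gives
$$F_\lambda-f=(F-f)+n-2e^{-\lambda}\sum_{i\in G}(1-\mathcal S_i1)\in V_t.\tag{7}$$
Hence $\mathbb E[fF_\lambda]=\|f\|^2$, which is positive by Proposition 1. Also $I=0$. Put $C_0=4(t+6)$.

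**Step 1: the case $\varepsilon d\ge C_0\log d$.** The diagonal part $\mathbf D$ of $\mathbf K$ has entries $F_\lambda(y_b)+L$, where $L=2\varepsilon m$. By (E2) and $\lambda\ge\varepsilon$, the other entries have modulus at most $Cde^{-\lambda d/4}\le Cd^{1-C_0/4}$. Therefore
$$\|\mathbf K-\mathbf D\|\le Cd^{-4},\qquad \|\mathbf K^{-1}\|\le2/L,\qquad \|\mathbf K^{-1}-\mathbf D^{-1}\|\le d^{-3}.$$
Since $t\ge2$, the error in (E1) is $o(1/d)$. Thus
$$\frac LN\mathbf 1^\top\mathbf K^{-1}\mathbf f=\mathbb E\Big[\frac f{1+F_\lambda/L}\Big]+o(1/d)=-\frac{\|f\|^2+o(1)}L.$$
In the same way, $(L/N)\mathbf 1^\top\mathbf K^{-1}\mathbf 1=1+o(1)$. Together with (5), these estimates prove both claims in this case.

**Step 2: reduction to the core.** From now on let $\varepsilon d<C_0\log d$. Write $\pi=\pi_m$ and $\Lambda(a)=\sum_i|1-\omega^{a_i}|^2$, so that $\Lambda(a)\asymp|a|$. At a uniform site, $\mathcal S_i\chi_a=(\omega^{-a_i}-1)\chi_a$. Hence
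$$k_p(x,x')=\sum_{a\in\mathbb Z_q^m}\pi(a)\chi_a(z-z')\big[k_{p_0}(y,y')+\Lambda(a)k(y,y')\big].\tag{8}$$
Put $\alpha=\pi(\Omega)$, and now let $L=\alpha^{-1}\sum_{a\in\Omega}\pi(a)\Lambda(a)$. For large $d$,
$$c\,\pi(0)(\varepsilon d)^{t+1}\le\alpha\le(\varepsilon d)^{t+1},\qquad \pi(|a|>m/2)\le\alpha e^{-d},\qquad L\asymp1+\varepsilon d.\tag{9}$$
The bounds on $\alpha$ come from the level $|a|=t+1$ and from a union bound. The second claim follows from $\pi(|a|>m/2)\le2^m\theta^{m/2}$, $\alpha\ge2^{-m}\theta^{t+1}$ and $\theta\to0$. For the third, a binomial variable conditioned to exceed $t$ has mean between $\max\{t+1,m\theta\}$ and $t+1+m\theta$, and values above $m/2$ are negligible. In particular, $c\le L\le C\log d$.

By (8), an orbit $O$ contributes $\pi(O)\,\mathbf Q_O\odot\mathbf M_O$ to $\mathbf K$. Here $\odot$ is the entrywise product, and $\mathbf M_O$ is positive semidefinite with diagonal entries $F_\lambda(y_b)+\Lambda(a)$, $a\in O$. Each contribution is positive semidefinite. By (E4) and the Schur product theorem, the total contribution of $\Omega$ lies between the two matrices
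$$(1\pm\eta)\,\alpha\operatorname{diag}\big(F_\lambda(y_b)+L\big).$$
In particular,
$$\|\mathbf K^{-1}\|\le\frac2{\alpha L}.\tag{10}$$

Let $D_0$ be the Stein discrepancy of the core. Define a quadratic form on functions of $y$ by
$$\mathcal J(\rho)=\mathbb E[(F_\lambda+L)\rho^2]+\frac{N\pi(0)}\alpha D_0(\rho p_0)^2.$$
Let $\hat\rho(y)=p_0(y)^{-1}\sum_{b:y_b=y}w_b$, so that $\mathbb E\hat\rho=1$ and $\hat I=\mathbb E[\hat\rho f]$. Keep only $a=0$ and $a\in\Omega$ in (8), and apply Cauchy–Schwarz within each group $\{b:y_b=y\}$. With (E1), this gives
$$\hat\sigma^2\ge(1-C\eta)\frac\alpha N\mathcal J(\hat\rho).$$

Conversely, let $\mathbb E\rho=1$, and consider the weights $\rho(y_b)p_0(y_b)v_b$. They sum to one, and by (E3) the levels $1\le|a|\le t$ contribute exactly zero to their quadratic form. The levels $|a|>m/2$ contribute a matrix of norm at most $CNd\,\alpha e^{-d}\le\eta\alpha L$. Optimality of $w$ therefore gives
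$$\hat\sigma^2\le(1+C\eta)\frac\alpha N\mathcal J(\rho).$$

Since $D_0(p_0)=0$, we have $\mathcal J(1)=L+\mathbb EF_\lambda\le CL$. Thus $\hat\sigma^2\le C\alpha L/N$, and (5) and (10) give $\hat A\hat\sigma^2\le C/N$. Comparing the two bounds on $\hat\sigma^2$ also gives
$$\mathcal J(\hat\rho)\le\min_{\mathbb E\rho=1}\mathcal J(\rho)+C\eta L.\tag{11}$$
Finally, $f\perp V_t$, so (6) gives $D_0(fp_0)^2\le C\varepsilon^{t+1}$. By (9),
$$\frac{N\pi(0)}\alpha D_0(fp_0)^2\le\frac{CN}{d^{t+1}}\le Cd^{-\delta},\qquad \mathcal J(f)\le CL.\tag{12}$$

**Step 3: large $L$.** Compare $\hat\rho$ with $\hat\rho+sf$ in (11) and optimise over $s$. The bilinear form of $\mathcal J$ then satisfies $\mathcal J(\hat\rho,f)^2\le C\eta L^2$. By Cauchy–Schwarz and (12), its $D_0$ part has modulus at most $(CLd^{-\delta})^{1/2}$. Hence
$$\mathbb E[(F_\lambda+L)\hat\rho f]=o(1).$$
Also $L\,\mathbb E\hat\rho^2\le\mathcal J(\hat\rho)\le L+C$, so $\|\hat\rho-1\|^2\le C/L$. It follows that
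$$L\hat I=-\mathbb E[F_\lambda\hat\rho f]+o(1)=-\|f\|^2+O(L^{-1/2})+o(1).$$
This proves the upper bound on $I-\hat I$ for all $L$. It proves the lower bound when $L$ exceeds a suitable constant $L_0$.

**Step 4: $L\le L_0$.** Now $\varepsilon d\le C$ and $\pi(0)\ge c$. By (9) and (11),
$$D_0(\hat\rho p_0)^2\le C\alpha/N\le C\varepsilon^td^{-\delta}.$$
Every core frequency with $|a|\le t$ has $\pi_n(a)\ge c\varepsilon^t$. Thus (6) gives $\mathbb E[\hat\rho\,\mathcal S_i\chi_a]=o(1)$ for these $a$. By (7),
$$\hat I=\mathbb E[(\hat\rho-1)f]=\mathbb E[(\hat\rho-1)F_\lambda]+o(1).$$
Using $\hat\rho^2\ge1+2(\hat\rho-1)$, then (11) and (12), we obtain
$$2\,\mathbb E[(\hat\rho-1)F_\lambda]\le\mathcal J(\hat\rho)-\mathcal J(1)\le\mathcal J(1-sf)-\mathcal J(1)+o(1)\le-2s\|f\|^2+Cs^2+o(1).$$
A small constant $s>0$ gives $\hat I\le-c$. ∎

**Remark 1 (Rates and calibration).** The theorem holds for all $\lambda$ at once, so it covers empirical Bayes and even an oracle that knows $I$. The best error has order $1/d$, while MC on the same samples has root mean square error $O(d^{-t/2})$. Since $t$ is arbitrary, no bound $O(d^KN^{-\gamma})$ with fixed $K$ and $\gamma>0$ holds for all Potts models of degree at most $4q+1$. This remains true if the implied constant may depend on the core and on $f$. Credible intervals of any fixed level have coverage tending to zero.

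**Remark 2 (Distinct points).** By (E2), the samples are distinct with probability tending to one. Theorem 1 therefore also holds for sampling without replacement.

### 3.2 Sample splitting

The bias can be removed as in Oates et al. (2017). One fits $\lambda$ and $\hat g$ on the first sample, draws a second independent sample $x'_1,\dots,x'_N$, and returns $\tilde I=N^{-1}\sum_b(f-\hat g)(x'_b)$.

**Corollary 1.** *Under Assumption 1, let $f$ be any non-constant function of $y$ of degree at most two. With probability tending to one, $\operatorname{Var}(\tilde I\mid x_1,\dots,x_N)\ge c/N$ for all $\lambda>0$.*

*Proof.* Let $\psi$ be the component of $f$ orthogonal to $V_t$. It is nonzero by Proposition 1. Equations (6) and (8) give $D(\psi p)^2\le C\pi_m(0)\varepsilon^{t+1}$.

On the event of Lemma 1, $\|\mathbf K^{-1}\|\,\pi_m(0)(\varepsilon d)^{t+1}\le C$ for all $\lambda$. For $\varepsilon d<C_0\log d$ this follows from (9) and (10). Otherwise it follows from Step 1 and $\pi_m(0)\le e^{-\varepsilon m/2}$. By (5),
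$$|\mathbb E[\psi\hat g]|^2\le\|\hat g\|_{\mathcal H}^2D(\psi p)^2\le CN/d^{t+1}=o(1).$$
Since $\mathbb E\psi=0$, Cauchy–Schwarz gives $\|\psi\|\operatorname{Var}(f-\hat g)^{1/2}\ge\|\psi\|^2-o(1)$. ∎

### 3.3 Guarantees for arbitrary nodes

The guarantee of Kang et al. bounds the error by an RKHS norm times the posterior standard deviation. For Stein BayesSum with any nodes, that inequality reads $|I-\hat I|\le\|f-I\|_{\mathcal H}\,\hat\sigma$. We now examine its constant.

Let $q=2$ and write spins as $\pm1$. Let $\mathcal P_d(\beta)$ be the class of models $p(x)\propto\exp(\sum_{i\sim j}\beta_{ij}x_ix_j)$ on $d$ spins with degrees at most 8 and $|\beta_{ij}|\le\beta$. In this section, constants depend only on $\beta$.

The largest error in a pair correlation that is compatible with discrepancy $\tau$, at the best lengthscale, is
$$\mathcal E_d(\tau)=\sup_{p\in\mathcal P_d(\beta)}\ \inf_{\lambda>0}\ \sup_{\nu:\,D(\nu)\le\tau}\ \max_{i,j}|\nu(x_ix_j)-p(x_ix_j)|,$$
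where $\nu$ ranges over probability measures.

**Theorem 2.**

*(a) Let $\beta>0$, and let $d$ be a large multiple of 6. There are a connected model in $\mathcal P_d(\beta)$ and an edge $ij$ such that $f=x_ix_j$ satisfies $\|f-I\|_{\mathcal H}\ge e^{cd}$. This holds for every base kernel $\exp(-\sum_l\lambda_l\mathbf 1\{x_l\ne x'_l\})$ with $\lambda_1,\dots,\lambda_d>0$.*

*(b) Let $0<\beta\le1/25$. There are $c,C>0$ such that, for $C\log d\le\ell\le cd$,*
$$\log\frac1{\mathcal E_d(e^{-\ell})}\asymp\frac{\ell}{\log(d/\ell)}.$$

For example, a discrepancy of $d^{-K}$, with $K$ large and fixed, is compatible with a correlation error $e^{-\Theta(K)}$ that does not vanish as $d\to\infty$.

The lower bounds use the following construction, given in Appendix C. The upper bound is a contraction argument of Kirkwood–Salsburg type (Ruelle, 1969).

**Lemma 2.** *For each $\beta>0$ there are $c_1>0$ and $C_1>1$ with the following property. For all large $n$ there exist a connected $p\in\mathcal P_{6n}(\beta)$, an edge product $f=x_ix_j$, and a signed measure $\mu$ such that*
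$$\mu(1)=0,\qquad|\mu|\le p,\qquad\mu(f)\ge C_1^{-n},$$
*and $\mu(\mathcal S_l\chi_a)=0$ for every site $l$ and every $a$ with $|a|\le c_1n$.*

*Proof of Theorem 2.* We use repeatedly that $|\mu(\mathcal S_l\chi_a)|\le\mathbb E[1+r_l]=2$.

**Part (a).** Take $d=6n$ and $\theta_l=(1-e^{-\lambda_l})/2$. Formula (6) holds with $\pi_d(a)=\prod_l\theta_l^{a_l}(1-\theta_l)^{1-a_l}$. For every signed $\nu$ of total mass zero, $|\nu(f)|\le\|f-I\|_{\mathcal H}D(\nu)$.

Fix a small $\gamma>0$, and suppose first that at most $c_1n/2$ sites have $\theta_l>\gamma$. Then $\pi_d(a)\le\gamma^{c_1n/2}$ whenever $|a|>c_1n$. Hence
$$D(\mu)^2\le4d\,2^d\gamma^{c_1n/2}\le(eC_1)^{-2n}$$
if $\gamma$ is small enough, and the norm is at least $e^n$.

Otherwise take $\nu=(f-I)p$. Each spin takes either value with conditional probability at least $c$, given any set of other spins. Thus $\nu(f)=\operatorname{Var}f\ge c$. For independent $X,X'\sim p$, conditioning on one coordinate after another gives
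$$\mathbb E\,k(X,X')\le\prod_l(1-2c\theta_l)\le e^{-c\gamma c_1n}.$$
Each functional $g\mapsto\nu(\mathcal S_lg)$ is integration against a signed measure bounded by $Cp$. Since $k\ge0$, we obtain $D(\nu)^2\le Cd\,\mathbb E\,k(X,X')$, and the norm is again exponentially large.

**Part (b), lower bound on $\mathcal E_d$.** Put $T=\ell/\log(d/\ell)$ and $n=\lceil4T/c_1\rceil$. Suitable constants in the range of $\ell$ ensure that $T$ is large, $n\le\ell$, and $n/d$ is small.

Add $d-6n$ independent uniform spins to the model of Lemma 2. Let $\nu$ be the product of $p+\mu$ with the uniform law of the new spins. This is a probability measure. In (6), only sites $i$ of the original model contribute, and only frequencies supported on that model with $|a|>c_1n$. For these frequencies and every $\lambda$,
$$\pi_d(a)\le\binom d{|a|}^{-1}\le(6n/d)^{c_1n}.$$
Consequently,
$$D(\nu)^2\le24n\,2^{6n}(6n/d)^{c_1n}\le(n/d)^{c_1n/2}\le e^{-2\ell}.$$
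Thus $\mathcal E_d(e^{-\ell})\ge C_1^{-n}\ge e^{-CT}$.

**Part (b), upper bound.** Let $p\in\mathcal P_d(\beta)$ and $K=\lfloor T/16\rfloor$. Choose $\lambda$ so that $\theta=8K/d$. Then $\pi_d(a)\ge(8K/(ed))^{8K}\ge(K/d)^{8K}$ for $|a|\le8K$.

If $a_i=1$, then $\mathcal S_i\chi_a=-(1+r_i)\chi_a$, so
$$2\chi_a=-\mathcal S_i\chi_a+(1-r_i)\chi_a.$$
The function $1-r_i$ involves only site $i$ and its neighbours. The absolute values of its Fourier coefficients sum to at most $e^{16\beta}-1\le1$.

Suppose $D(\nu)\le e^{-\ell}$, and let $M_j=\max_{|a|\le j}|\nu(\chi_a)-p(\chi_a)|\le2$. The last identity and (6) give
$$2M_j\le e^{-\ell}(d/K)^{4K}+M_{j+8}\qquad(j\le8K).$$
Iterating $K$ times gives $M_2\le e^{-\ell}(d/K)^{4K}+2^{1-K}$. When $d/\ell$ is large,
$$4K\log(d/K)\le\tfrac T4\log(16d/T)\le\ell/2.$$
Hence $M_2\le e^{-cT}$. ∎

## 4 Conclusions

With the exponential Hamming kernel and i.i.d. nodes, Stein BayesSum has no convergence rate with polynomial dependence on dimension over bounded-degree Potts models. In the setting of Theorem 1, its weights favour states where $k_p(x,x)$ is small, and the control variates it can learn do not remove the resulting bias.

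Our results are asymptotic and do not contradict the experiments of Kang et al. at $d=15$. Theorem 1 needs a locally tree-like core, uniform padding, and sample sizes away from integer powers of $d$. It remains open whether a similar statement holds on the square grid, for actively selected nodes, or for other discrete Stein operators such as those of Shi et al. (2022).

# Supplementary Material

## A Proof of Proposition 1

We construct a linear map that sends $V_t$ to the constants, fixes every function of degree at most two, and sends $F$ to a non-constant function.

A *monomial* is a product $\prod_{i\in T}\mathbf 1\{y_i=a_i\}$ with all $a_i\ne0$. Its support is $T$ and its degree is $|T|$. Monomials form a basis of the functions of $y$. Fix a total order on them that refines degree. For a set of sites $U$, let $\overline U$ consist of $U$ and its neighbours.

**Lemma 3.** *Let $\phi_1,\dots,\phi_M$ have the form $\phi_a=\prod_{j\in B}\phi_{a,j}(y_j)$ with positive factors. Suppose that $\phi_{a,j}$ and $\phi_{a',j}$ are not proportional for any $j\in B$ and $a\ne a'$. If $\sum_aP_a\phi_a=0$, where the $P_a$ are functions of $y_B$ with $\deg P_a\le d_a$ and $|B|\ge\sum_a(d_a+1)-1$, then every $P_a$ vanishes.*

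*Proof.* Suppose $P_1\ne0$. After dividing by $\phi_1$, we may assume that all its factors equal 1. Choose a monomial $\mathsf m$ of maximal degree in $P_1$. Outside its support, choose disjoint sets $B_a\subset B$ of size $d_a+1$ for $a\ge2$.

For each $j\in B_a$, apply in the variable $y_j$ a linear functional that sends $1$ to $1$ and $\phi_{a,j}$ to $0$. This annihilates $P_a\phi_a$, because each monomial of $P_a$ misses a site of $B_a$. It leaves the coefficient of $\mathsf m$ in $P_1$ unchanged, because only monomials of larger degree could alter it. This is a contradiction. ∎

**Local reductions:** Let $\mathcal N_U$ be the space of functions $g$ with $\mathbb E[g\mid y_j,\ j\notin U]=0$. These spaces increase with $U$. We have $\mathcal N_\emptyset=\{0\}$, and $\mathcal S_ig\in\mathcal N_{\{i\}}$ by (3).

Call a monomial *$U$-standard* if it is not the largest monomial of any element of $\mathcal N_U$. By Gaussian elimination, the $U$-standard monomials span a complement of $\mathcal N_U$. Let $R_U$ be the projection onto this complement along $\mathcal N_U$.

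If $g$ depends only on the sites in $T$, then $R_Ug$ depends only on those in $T\cup\overline U$. Indeed, setting all other coordinates to zero preserves $\mathcal N_U$ and sends each monomial to itself or to zero. This operation therefore commutes with $R_U$, and it fixes $g$.

**Lemma 4.** *Let $i\in U$ and $W=U\setminus\{i\}$. Let $B$ consist of all but at most two neighbours of $i$, and suppose $B\cap\overline W=\emptyset$. Then every $W$-standard monomial whose support avoids $B$ is $U$-standard.*

*Proof.* Suppose that $\mathsf m$ avoids $B$ and is the largest monomial of some $g\in\mathcal N_U$. We construct an element of $\mathcal N_W$ with the same largest monomial.

Write $g=\sum_{\mathsf n}\mathsf n(y_B)g_{\mathsf n}$, where $\mathsf n$ runs over monomials in $y_B$ and each $g_{\mathsf n}$ is free of $y_B$. The largest monomial of $g_1$ is $\mathsf m$, and each nonzero $g_{\mathsf n}$ has degree at most $\deg\mathsf m-\deg\mathsf n$.

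The product of the factors of $p_0$ that involve $U$ can be written as $\Psi\,\Theta\,\phi_{y_i}(y_B)$, where:

- $\phi_a(y_B)=\prod_{j\in B}e^{J_{ij}\mathbf 1\{y_j=a\}}$;
- $\Theta>0$ collects the remaining factors involving $i$, and depends on at most three sites, including $i$;
- $\Psi$ collects the rest, and is free of $y_i$ and $y_B$.

A function $g'$ lies in $\mathcal N_W$ exactly when $\sum_{y_W}\Psi\Theta g'=0$. With $H_{a,\mathsf n}=(\sum_{y_W}\Psi\Theta g_{\mathsf n})|_{y_i=a}$, the condition $g\in\mathcal N_U$ reads
$$\sum_{a,\mathsf n}H_{a,\mathsf n}\,\mathsf n(y_B)\phi_a(y_B)=0.\tag{A.1}$$

Since $|B|\ge4q-1$, Lemma 3 shows that the functions $\mathsf n\phi_a$ with $\deg\mathsf n\le3$ are linearly independent. For each state $a'$, choose a linear functional $\xi_{a'}$ on functions of $y_B$ that equals 1 on $\phi_{a'}$ and 0 on the other members of this family. Define
$$g'=g_1+\frac1\Theta\sum_a\sum_{\deg\mathsf n\ge4}\xi_{y_i}(\mathsf n\phi_a)\,(\Theta g_{\mathsf n})|_{y_i=a}.$$
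At $y_i=a'$, the sum $\sum_{y_W}\Psi\Theta g'$ is $\xi_{a'}$ applied to the left side of (A.1). Hence $g'\in\mathcal N_W$.

Each term of $g'-g_1$ is a function of at most three sites times a function of degree at most $\deg\mathsf m-4$. Thus $\mathsf m$ is the largest monomial of $g'$. ∎

**Closures:** Put $s=t+\Delta+1$, so that the girth exceeds $4s$. Let $|T|\le s$. Call $U$ *$T$-anchored* if every $i\in U$ has at least three neighbours in $T\cup\overline{U\setminus\{i\}}$.

Suppose $U$ is $T$-anchored and $1\le|U|\le2s$. Let $\Gamma$ be the graph formed by the edges from each $i\in U$ to all such neighbours. Every edge meets $U$, so a cycle would have length at most $4s$. Hence $\Gamma$ is a forest.

Sites of $U$ have degree at least three in $\Gamma$. A vertex of $\Gamma$ outside $U\cup T$ is adjacent to two sites of $U$, and both edges belong to $\Gamma$. All leaves therefore lie in $T$. A nonempty forest has at least two more leaves than vertices of degree at least three, so $|U|\le|T|-2$.

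Unions of $T$-anchored sets are $T$-anchored. By the size bound, there is a largest $T$-anchored set of size at most $s$, which we call $\operatorname{cl}(T)$. It increases with $T$, and it is empty when $|T|\le2$. Moreover,
$$\operatorname{cl}\big(\overline{\{i\}}\big)=\{i\}.$$
Indeed, $i$ belongs to this closure. The corresponding forest contains the star at $i$ and has all its leaves in that star, so it equals the star.

**Consistency:** If $g$ depends only on $T$, where $|T|\le s$, then
$$R_Ug=R_{\operatorname{cl}(T)}g\qquad\text{whenever }\operatorname{cl}(T)\subset U,\ |U|\le s.\tag{A.2}$$
We use induction on $|U|$. If $U\ne\operatorname{cl}(T)$, then $U$ is not $T$-anchored. Some $i\in U$ therefore has at most two neighbours in $T\cup\overline W$, where $W=U\setminus\{i\}$. This site cannot lie in $\operatorname{cl}(T)$.

Let $B$ consist of its other neighbours. The monomials of $R_Wg$ are $W$-standard and avoid $B$, so Lemma 4 makes them $U$-standard. Since $g-R_Wg\in\mathcal N_U$, we get $R_Ug=R_Wg$, which completes the induction.

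**The global map:** For a monomial $\mathsf m$ with support $T$ of size at most $s$, put $R\mathsf m=R_{\operatorname{cl}(T)}\mathsf m$, and extend linearly. By (A.2) and monotonicity of the closure, $Rg=R_{\operatorname{cl}(T)}g$ whenever $g$ depends only on a set $T$ with $|T|\le s$. In particular, $R$ fixes all functions of degree at most two.

Let $g$ be a monomial of degree at most $t$. Then $\mathcal S_ig$ depends only on $T=\operatorname{supp}(g)\cup\overline{\{i\}}$, and $i\in\operatorname{cl}(T)$. Hence $R\mathcal S_ig=0$. Thus $R$ maps $V_t$ to the constants, which proves the second claim of Proposition 1.

For the first claim, put $P_i=R(r_i^2)=R_{\{i\}}(r_i^2)$. This function depends only on $\overline{\{i\}}$. Define $\phi_a$ as in Lemma 4, now with $B$ the set of all neighbours of $i$. The relation $r_i^2-P_i\in\mathcal N_{\{i\}}$ reads
$$\sum_ae^{2h_i(a+1)-h_i(a)}\frac{\phi_{a+1}^2}{\phi_a}=\sum_ae^{h_i(a)}P_i|_{y_i=a}\,\phi_a.$$

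At a neighbour $j$, the logarithms of the $2q$ factors are $J_{ij}$ times the vectors $\mathbf 1_a$ and $2\cdot\mathbf 1_{a+1}-\mathbf 1_a$ in $\mathbb R^q$, where $\mathbf 1_a$ indicates state $a$. These vectors are distinct and have equal coordinate sums, so no two factors are proportional. If $\deg P_i\le2$, the relation contradicts Lemma 3, since $|B|\ge q+3q-1$.

Thus $P_i$ contains a monomial of degree at least three. For $j\ne i$, the sets $\overline{\{i\}}$ and $\overline{\{j\}}$ share at most two sites, so this monomial does not occur in $P_j$. Hence $RF=\sum_iP_i$ is not constant, and $F\notin V_t$. ∎

## B Proof of Lemma 1

Properties (E1) and (E2) follow from Hoeffding's inequality and a union bound. For the others we use three published results.

- **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Let $\hat\Sigma$ be the empirical second-moment matrix of $N'$ i.i.d. isotropic vectors in $\mathbb R^M$ with squared norm $M$. For $0<s<1$, its least eigenvalue is at least $1-s$, except with probability at most $Me^{-s^2N'/(2M)}$.
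- **Independent columns** (Vershynin, 2012, Theorem 5.62). Let $\mathbf Q$ be $M^{-1}$ times the Gram matrix of $N\le M$ independent isotropic vectors in $\mathbb R^M$ with squared norm $M$. Then
$$\mathbb E\|\mathbf Q-\mathrm{Id}\|\le C\Big(\log N\cdot\mathbb E\max_b\sum_{b'\ne b}\mathbf Q_{bb'}^2\Big)^{1/2}.$$
- **Hypercontractivity** (O'Donnell, 2014, Chapter 10). Under the uniform law on $\mathbb Z_q^m$, a function $g$ of degree at most $j$ satisfies $\|g\|_{2r}\le C_{q,j,r}\|g\|_2$ for every $r\ge1$.

**Property (E3):** Condition on $y_1,\dots,y_N$ satisfying (E1). Let $\Phi(z)\in\mathbb R^M$ list a real orthonormal basis of the functions of degree at most $t$, beginning with 1. Then $|\Phi(z)|^2=\sum_{|a|\le t}|\chi_a(z)|^2=M=O(d^t)$.

Let $\hat\Sigma_y$ be the empirical second-moment matrix of $\Phi$ over the group $\{b:y_b=y\}$. Since $\eta^2N_y/M\ge cd^{\delta/2}$, matrix Chernoff gives $\hat\Sigma_y\succeq(1-\eta/2)\mathrm{Id}$ for all $y$, with probability tending to one. On this group, put
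$$v_b=N_y^{-1}\Phi(z_b)^\top\hat\Sigma_y^{-1}e_1.$$
Then $\sum v_b\Phi(z_b)=e_1$ and $\sum v_b^2=N_y^{-1}e_1^\top\hat\Sigma_y^{-1}e_1\le(1+\eta)/N_y$.

**Property (E4):** There are at most $(m+1)^q$ orbits, and an orbit of weight $j$ has at least $\binom mj$ elements. Since $\mathbb EQ_O^2=1/|O|$,
$$\mathbb E\|\mathbf Q_O-\mathrm{Id}\|_F^2\le N^2/|O|.$$
Markov's inequality and a union bound handle all weights $2t+q+3\le j\le m/2$.

Only boundedly many orbits remain, each with $|O|\ge cd^{t+1}\ge N$. Each is closed under negation, so its characters span a space with a real orthonormal basis. Evaluating this basis at $z_b$ gives independent isotropic vectors of squared norm $|O|$, whose normalised Gram matrix is $\mathbf Q_O$. Hypercontractivity gives
$$\mathbb E\max_{b\ne b'}Q_O(z_b-z_{b'})^2\le(N^2\,\mathbb EQ_O^{2r})^{1/r}\le C_rN^{2/r}/|O|.$$
The bound for independent columns now yields
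$$\mathbb E\|\mathbf Q_O-\mathrm{Id}\|\le C_r\big(d^{-\delta}N^{2/r}\log N\big)^{1/2}.$$
This is $o(\eta)$ for a large fixed $r$, and Markov's inequality finishes the proof. ∎

## C An Example for Lemma 2

**The model:** There is an absolute constant $h_0>0$ such that, for all large $n$, some 4-regular graph $H$ on $n$ vertices has at least $h_0|U|$ edges leaving each vertex set $U$ with $|U|\le n/2$ (Bollobás, 1988).

Place a spin $s_e$ on each of its $2n$ edges, and four spins $\zeta_{v,1},\dots,\zeta_{v,4}$ at each vertex. List the four edge spins at $v$ in a fixed order. Let $b_{v,1},\dots,b_{v,4}$ be the inner products of this list with
$$(1,1,1,1),\quad(1,1,-1,-1),\quad(1,-1,1,-1),\quad(1,-1,-1,1).$$
Define
$$p(s,\zeta)\propto\exp\Big(\beta\sum_{v,j}\zeta_{v,j}b_{v,j}(s)\Big).$$
Its interaction graph is connected and has degrees 4 and 8.

Let $\xi_v=\prod_{e\ni v}s_e$. Up to order, the values $|b_{v,j}|$ are $4,0,0,0$ if $\xi_v=1$, and $2,2,2,2$ if $\xi_v=-1$. Summing over the spins at $v$ therefore gives a constant multiple of $1+u\xi_v$, where
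$$u=\frac{\cosh4\beta-\cosh^42\beta}{\cosh4\beta+\cosh^42\beta}\in(-1,0).$$
The numerator equals $-\sinh^42\beta$, so it is nonzero.

Write $\xi^U=\prod_{v\in U}\xi_v$, which is the product of the spins on the edges leaving $U$. Since $H$ is connected, $\xi^U$ and $\xi^{U'}$ are orthogonal under the uniform law unless $U'$ is $U$ or its complement, in which case they are equal. The density of $s$ relative to the uniform law is therefore $P/(1+u^n)$, where
$$P=\prod_v(1+u\xi_v)=\sum_Uu^{|U|}\xi^U.$$

**The perturbation:** Keep only the small sets in this expansion:
$$\tilde P=\sum_{|U|<n/2}u^{|U|}\xi^U,\qquad\tilde p(s,\zeta)=2^{-2n}\tilde P(s)\,p(\zeta\mid s).$$
Then $\mu_0=\tilde p-p$ has total mass zero. Since $|\tilde P|\le2^n$ and $P\ge(1-|u|)^n$, we have $|\mu_0|\le C^np$. By orthogonality,
$$\mu_0(\xi_v)=u-\frac{u+u^{n-1}}{1+u^n}=-\frac{(1-u^2)u^{n-1}}{1+u^n}.$$

Given $s$, the mean of $\sum_j\zeta_{v,j}b_{v,j}$ is $4\tanh4\beta$ if $\xi_v=1$, and $8\tanh2\beta$ otherwise. These numbers differ, so this mean is a non-constant affine function of $\xi_v$. The sum consists of 16 signed edge products of the interaction graph. One of these products, $f$, therefore satisfies $|\mu_0(f)|\ge c|u|^n$.

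**The Stein identities:** By (3), a signed measure annihilates every $\mathcal S_lg$ if its density relative to $p$ is free of spin $l$. This applies to $\tilde p$ when $l$ is one of the spins $\zeta_{v,j}$.

Now let $l$ be the spin $s_e$, where $e=vv'$. Decompose
$$\tilde P=(1+u\xi_v)(1+u\xi_{v'})\sum_{\substack{U\cap\{v,v'\}=\emptyset\\|U|<n/2-2}}u^{|U|}\xi^U+Z_e.$$
The first term divided by $P$ is free of $s_e$, so the corresponding measure annihilates $\mathcal S_lg$. The remainder $Z_e$ involves only sets with $n/2-2\le|U|<n/2$. By expansion, each of its terms is a product of at least $h_0(n/2-2)$ distinct edge spins.

The function $\mathcal S_l\chi_a$ involves at most $|a|+9$ spins. Given $s$, the spins $\zeta_{v,j}$ are independent, and the law of each depends on four edge spins. Thus $\mathbb E[\mathcal S_l\chi_a\mid s]$ depends on at most $4(|a|+9)$ edge spins. For large $n$ and $|a|\le h_0n/10$, it is therefore orthogonal to $Z_e$ under the uniform law.

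Hence $\mu_0(\mathcal S_l\chi_a)=0$ for all $l$ and all $|a|\le h_0n/10$. Taking $c_1=h_0/10$ and $\mu=\pm C^{-n}\mu_0$ proves Lemma 2. ∎
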